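\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\P{{\bf P}}
\def\X{{\cal X}}
\def\C{{\cal C}}
\def\T{{\cal T}}
\def\e{\epsilon}

\begin{document}
\title{On sharp bounds for the accuracy of the Viterbi alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In a hidden Markov model, the \textit{classification probability} at time $t$ is the posterior probability that the Viterbi alignment is correct at $t$. Kuljus and Lember bounded it below by a constant when all transitions are positive, and showed that its logarithm has an exponential tail for stationary models satisfying a cluster assumption. We prove a bound for every irreducible model and every initial distribution: up to a factor whose logarithm has an exponential tail, the classification probability equals the posterior probability that the alignment is correct at least once. Under Kaijser's subrectangularity condition the latter can be replaced by one. Whenever that condition fails, some stationary model with the same zero pattern, up to duplication of states, has a Viterbi alignment that is wrong at every time with probability tending to one. We also find the best constant bound in terms of Birkhoff's cross-ratio, show that positive transitions are necessary for such a bound unless the chain is deterministic, and answer a question of Kuljus and Lember about \textit{peeping}.
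\end{abstract}

\noindent{\bf Keywords:} hidden Markov model, Viterbi alignment, classification probability, subrectangularity.

\medskip\noindent{\bf AMS:} 60J10, 60J22, 62M05

\section{Introduction and preliminaries}
\subsection{Notation}
We consider a hidden Markov model (HMM) $(Y,X)$. The hidden chain $Y$ has state space $S=\{1,\ldots,K\}$, $K\ge2$, initial distribution $\pi$ and transition matrix $\mathbb P=(p_{ij})$, which is assumed irreducible throughout. The state $s$ emits an observation in $\X$ from a distribution $P_s$ with density $f_s$ with respect to a measure $\mu$. We discard the points where all densities vanish and put $g_s(x):=f_s(x)/\max_jf_j(x)$. A path is {\it admissible} if all its transitions have positive probability. Two paths {\it meet} if they are in the same state at some time. Intervals are intervals of integers.

Given observations $x^n=(x_1,\ldots,x_n)$ of positive likelihood, a path $y\in S^n$ and an interval $J\subset[1,n]$, let
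$$h_1(y):=\pi_{y_1}g_{y_1}(x_1),\qquad h_k(y):=p_{y_{k-1}y_k}g_{y_k}(x_k)\quad(k\ge2),\qquad W_J(y):=\prod_{k\in J}h_k(y).$$
The posterior probability of $y$ is proportional to its {\it weight} $W(y):=W_{[1,n]}(y)$.

\subsection{Segmentation and known bounds}
A {\it Viterbi alignment} $v=v(x^n)$ is a path of maximal weight; ties may be broken by any measurable rule. Its {\it classification probabilities} are
$$\rho_t:=\P(Y_t=v_t\,|\,X^n=x^n),\qquad t=1,\ldots,n,$$
and its {\it accuracy} is $\sum_t\rho_t$. The same symbols are used when the data $X^n$ are random. Since $v$ is chosen for its joint probability, nothing in the definition prevents $\rho_t$ from being tiny.

To our knowledge, the best lower bounds are those of Kuljus and Lember \cite{KL}. Let $\sigma_1$ (resp.\ $\sigma_2$) be the least ratio of two entries in the same row (resp.\ column) of a positive matrix $\mathbb P$. By \cite[Proposition 2.1]{KL},
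\begin{equation}\label{old1}
\rho_t\ge\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2\sigma_2^2+K-1},\qquad 1<t<n,
\end{equation}
with variants for the endpoints and for the reversed chain. A four-state example in \cite{KL} shows that forbidden transitions can rule out a constant bound. For a stationary model satisfying the {\it cluster assumption}, recalled in Subsection \ref{sec:dep}, there are still $r,d>0$ such that
\begin{equation}\label{old2}
\P(\rho_t<e^{-u})\le re^{-du}\qquad\text{for all }u>0,\ 1\le t\le n.
\end{equation}
This is \cite[Corollary 2.3]{KL}, which rests on \cite[Proposition 4.1]{KLrisk}. For other initial distributions, the lower bound in \cite{KL} has an extra factor that decays exponentially in $t$.

A weaker assumption than the cluster assumption is the subrectangularity condition of Kaijser \cite{Ka}, introduced to prove ergodicity of the filter; see also \cite{KR}. Lember and Sova used versions of it to construct infinite Viterbi paths \cite{LS1} and to prove forgetting of the smoothing distributions \cite{LS2}. The structure of the hidden paths when it fails is described by the theory of transition classes in symbolic dynamics \cite{AQ,AHJ}.

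\subsection{Overview of the main results}
\subsubsection{Bounds for classification probabilities}
What remains of (\ref{old2}) if both of its assumptions are removed? Let
$$\Pi_n:=\P(Y_k=v_k\text{ for at least one }k\le n\,|\,X^n).$$
Trivially $\rho_t\le\Pi_n$. Our main result, Theorem \ref{main}, is a reverse inequality. For {\it every} irreducible HMM, uniformly in $\pi$, $t$ and $n$,
$$\P(\rho_t<e^{-u}\Pi_n)\le re^{-du}.$$
Thus (\ref{old2}) can fail only through the alignment missing the true path altogether. Under Kaijser's condition $\Pi_n$ can be replaced by 1, and the accuracy is of order $n$ outside an event of exponentially small probability. For a class of transition matrices the constants do not even depend on the emission distributions. Theorem \ref{converse} is the converse: for every zero pattern violating Kaijser's condition, duplication of states gives a stationary model with $E\Pi_n\to0$ exponentially.

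We also determine the best form of (\ref{old1}). The relevant parameter is Birkhoff's cross-ratio $\phi$. Proposition \ref{sharp} gives the optimal bound for each $K$, $\phi$, $t$ and $n$; it is exact for every positive two-state chain. Proposition \ref{zero} shows that the four-state example of \cite{KL} is the rule. Unless $\mathbb P$ is a permutation matrix, a single zero excludes any positive bound depending on $\mathbb P$ alone.

\subsubsection{Unsuccessful peeping}
Peeping means revealing one hidden state and recomputing the alignment. An example in \cite{KL} shows that this can lower the accuracy, and the authors ask whether some models, perhaps those with two states or positive transitions, are safe. Among aperiodic transition matrices, we show that only those with equal rows are safe for all emission distributions.

\medskip
Section \ref{sec:bounds} presents the bounds and their converses, and Section \ref{sec:peep} treats peeping. The longer proofs are collected in the Appendix.

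\section{Lower bounds for classification probabilities}\label{sec:bounds}
\subsection{Positive transitions}
For positive $\mathbb P$, define the cross-ratio \cite{Bi}
$$\phi:=\min_{i,i',j,j'}\frac{p_{ij'}p_{i'j}}{p_{ij}p_{i'j'}}\in(0,1].$$
It equals 1 exactly when all rows coincide. Let
$$z_1:=1,\qquad z_{k+1}:=\frac{1+(K-1)z_k}{1+\phi(K-1)z_k}.$$
The map iterated here is nondecreasing with values in $[1,1/\phi]$, so
$$z_k\uparrow z:=\frac{K-2+\sqrt{(K-2)^2+4(K-1)\phi}}{2(K-1)\phi}\le\frac1\phi.$$
Sharpness will be shown in the {\it Gaussian model}: $\X=\mathbb R^K$, $P_s={\cal N}(e_s,I)$ with $e_s$ the $s$-th unit vector, and $\pi$ any fixed positive distribution.

\begin{proposition}\label{sharp}
Let $\mathbb P$ be positive. For all initial distributions, emission distributions and data,
\begin{equation}\label{new1}
\rho_t\ge\frac1{1+(K-1)z_tz_{n+1-t}}\ge\frac1{1+(K-1)z^2}.
\end{equation}
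For every $K$ and $\phi\in(0,1]$ there is a matrix with cross-ratio $\phi$ for which, whatever $n\ge2$ and $t$, the first bound is the infimum of $\rho_t$ over the data of the Gaussian model. If $K=2$, every positive matrix has this property.
\end{proposition}

See Subsection \ref{pf:sharp} for the proof. Since $\phi\ge\max(\sigma_1,\sigma_2)^2$, (\ref{new1}) implies (\ref{old1}). Time reversal does not change $\phi$, so it also implies \cite[Corollary 2.1]{KL}.

\medskip\noindent{\bf Example.} Let $K=2$, $p_{12}=\e_1>0$, $p_{21}=\e_2>0$ and $\e_1+\e_2\le1$. Then $z^2=1/\phi$, and the best bound depending only on $\mathbb P$ is
$$\frac{\e_1\e_2}{\e_1\e_2+(1-\e_1)(1-\e_2)}.$$
For the chain $\e_1=\e_2=0.1$ simulated in \cite{KL}, this is $1/82$, whereas (\ref{old1}) gives $1/6562$.

\medskip
Extremal data will be built as follows. Let $\T$ be the closure of the set of matrices $D\mathbb PD'$, with $D,D'$ positive diagonal matrices. Multiplying rows or columns by nonnegative numbers does not lead out of $\T$.

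\begin{lemma}\label{realize}
Let $T_1,\ldots,T_{n-1}\in\T$, $n\ge2$. Suppose that $V(y):=\prod_kT_k(y_k,y_{k+1})$ is not identically zero, and let $v$ maximize it. In the Gaussian model there is a sequence of data vectors of length $n$ whose unique Viterbi alignment is $v$ and whose posterior distributions converge to $V/\sum_yV(y)$.
\end{lemma}
\begin{proof}
As a function of $s$, $f_s(x)$ is proportional to $\exp\langle x,e_s\rangle$, which can be any positive vector. Hence $V$ is proportional to a posterior distribution whenever all $T_k$ have the form $D\mathbb PD'$. In general, multiply $V(y)$ by $\lambda^{|\{k:\,y_k=v_k\}|}$ with $\lambda>1$. This only rescales rows and columns. It makes $v$ the unique maximizer, which persists under close enough approximation of the matrices. Now let $\lambda\downarrow1$.
\end{proof}

\subsection{General case}
\subsubsection{Every zero gives a counterexample}
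Put $\phi:=0$ if $\mathbb P$ has a zero. Let $\rho_*(\mathbb P)$ be the infimum of $\rho_t$ over $t$, $n$, the initial and emission distributions and the data. For a permutation matrix there are only $K$ admissible paths, so $\rho_*\ge1/K$. All other matrices are covered by the next result.

\begin{proposition}\label{zero}
If $\mathbb P$ is not a permutation matrix, then
$$\frac{\phi^2}{\phi^2+K-1}\le\rho_*(\mathbb P)\le\phi^{1/5},$$
and the upper bound holds already within the Gaussian model. In particular, $\rho_*(\mathbb P)>0$ if and only if all transitions are positive.
\end{proposition}

We do not claim that the exponent $1/5$ is optimal. The proof, in Subsection \ref{pf:zero}, uses two lemmas that are proved there and are needed again in Section \ref{sec:peep}.

\begin{lemma}\label{pair}
If $\phi<1$, there are admissible periodic paths $y,y'\in S^{\mathbb Z}$ such that for all $k$,
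$$\phi_k:=\frac{p_{y_ky'_{k+1}}\,p_{y'_ky_{k+1}}}{p_{y_ky_{k+1}}\,p_{y'_ky'_{k+1}}}\le\phi^{1/5}.$$
\end{lemma}
Since $\phi_k\ne1$, these paths never meet. Keep only the rows $y_k,y'_k$ and the columns $y_{k+1},y'_{k+1}$ of $\mathbb P$. By rescaling, $\T$ contains the matrices supported there and equal to
\begin{equation}\label{two}
\begin{pmatrix}1&\alpha\\ \beta&1\end{pmatrix}\quad\text{if }\alpha,\beta>0,\ \alpha\beta=\phi_k,\qquad\qquad
\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{if }\phi_k=0.
\end{equation}

\begin{lemma}\label{bridge}
Let $\mathbb P$ be aperiodic and have a zero. After possibly exchanging $y$ and $y'$, there is a finite interval $I$ with the following property. Let $I_1<\cdots<I_m$ be disjoint translates of $I$ by multiples of a common period of $y$ and $y'$, contained in $[1,n]$, and let $\alpha_1,\ldots,\alpha_m>0$. Then $V$ in Lemma \ref{realize} can be chosen to vanish outside $m+1$ paths $y,y^{(1)},\ldots,y^{(m)}$, with $V(y)=1$ and $V(y^{(i)})=\alpha_i$. The path $y^{(i)}$ follows $y$ up to the first time of $I_i$ and follows $y'$ from the last time of $I_i$ on.
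\end{lemma}

\subsubsection{Data-dependent lower bound}\label{sec:dep}
\paragraph{Kaijser's condition.}
A {\it cover} is a family of nonempty subsets of $S$ with union $S$. A {\it word} in a cover is a finite sequence $w=C_1\ldots C_L$ of its members. A {\it path over} $w$ is an admissible path $y_0,\ldots,y_L$ with $y_k\in C_k$ for $k\ge1$. Let $A_w(i,j)=1$ if some path over $w$ leads from $i$ to $j$, and $A_w(i,j)=0$ otherwise. Products of such matrices are Boolean, so that $A_{ww'}=A_wA_{w'}$. The word $w$ is {\it rectangular} if the support of $A_w$ is a nonempty product set.

A set $C\subset S$ is a {\it type} of the HMM if the points $x$ with $\{s:f_s(x)>0\}=C$ form a set of positive measure. The types form a cover $\C$. The condition of \cite{Ka} reads as follows.

\medskip\noindent{\bf (K)} Some word in $\C$ is rectangular.

\medskip\noindent
The cluster assumption asks for a type $C$ such that $(p_{ij})_{i,j\in C}$ is primitive. It implies {\bf (K)}, since a long word $CC\ldots C$ is then rectangular. Unlike the cluster assumption, {\bf (K)} permits words with different letters, and it can hold for periodic chains.

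\paragraph{Stochastic bounds.}
\begin{theorem}\label{main}
{\rm (i)} For every irreducible $\mathbb P$ and all emission distributions there are $r,d>0$ such that for every initial distribution, all $1\le t\le n$ and all $u>0$,
\begin{equation}\label{new2}
\P\big(\rho_t<e^{-u}\,\Pi_n\big)\le re^{-du},\qquad
\P\Big(\sum_{k=1}^n\rho_k<dn\,\Pi_n\Big)\le re^{-dn}.
\end{equation}
{\rm (ii)} Under {\bf (K)}, the same is true with $\Pi_n$ replaced by $1$.

\noindent{\rm (iii)} If every cover of $S$ has a rectangular word, the constants in {\rm (ii)} can be chosen to depend on $\mathbb P$ only. This is the case whenever any two states have a common successor.
\end{theorem}

Part (ii) contains (\ref{old2}). Its second inequality may be compared with the estimate $\P(\sum_t\rho_t\le a_n)\le M/\ln(n/a_n)$ of \cite{KL}, which does not tend to zero when $a_n$ is linear in $n$. Part (iii) applies, for example, if one column of $\mathbb P$ is positive. Such a matrix has a stochastic bound valid for all emission distributions, even when $\rho_*(\mathbb P)=0$.

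\begin{corollary}\label{crit}
An irreducible HMM satisfies (\ref{old2}) for some $r,d>0$ if and only if $-\ln\Pi_n$ has an exponential tail uniformly in $n$.
\end{corollary}
\begin{proof}
We have $\P(\Pi_n<e^{-u})\le\P(\rho_t<e^{-u})\le\P(\Pi_n<e^{-u/2})+re^{-du/2}$, with the constants of (\ref{new2}).
\end{proof}

Theorem \ref{main} is proved in Subsection \ref{pf:main}. As in \cite{KLrisk}, we cut the data at special blocks on both sides of $t$. Between these blocks we exchange the Viterbi alignment with a path drawn from the posterior distribution. Without {\bf (K)}, the blocks are supplied by the next lemma. It is a matrix form of the separation and permutation properties of transition classes due to Allahbakhshi, Hong and Jung \cite[Theorem 4.4 and Proposition 5.3]{AHJ}. A direct proof is given in Subsection \ref{pf:lanes}.

\begin{lemma}\label{lanes}
For every cover there are a word $w$ of length $L$ and distinct states $s_1,\ldots,s_c$, with $A_{ww}=A_w$ and $A_w(s_a,s_a)=1$ for all $a$, such that:
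\begin{itemize}
\item[\rm (a)] $c=1$ if and only if the cover has a rectangular word;
\item[\rm (b)] for every word $\omega$, possibly empty, $N_\omega:=\big(A_{w\omega w}(s_a,s_b)\big)_{a,b\le c}$ is zero or a permutation matrix;
\item[\rm (c)] if two paths $y,y'$ over the same word meet, and $w$ occurs in that word at the times $[l+1,l+L]$, then $A_w(y_l,y'_{l+L})=A_w(y'_l,y_{l+L})=1$.
\end{itemize}
\end{lemma}

\subsubsection{Counterexamples without Kaijser's condition}
Call an HMM with finite state space $\tilde S$ a {\it duplicate} of the given one if there is a surjection $s\mapsto\bar s$ from $\tilde S$ to $S$ such that $i\to j$ is allowed exactly when $p_{\bar\imath\bar\jmath}>0$, and the types are the preimages of the members of $\C$. Thus only the zero pattern is prescribed. Irreducibility, aperiodicity, the cluster assumption and {\bf (K)} are all unaffected by passing to a duplicate.

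\begin{theorem}\label{converse}
If {\bf (K)} fails, there is a stationary duplicate with a finite alphabet for which, with some $r,d>0$,
$$\P\big(v_t(X^n)=Y_t\text{ for at least one }t\le n\big)\le re^{-dn},\qquad n\ge1.$$
In particular, $E\max_t\rho_t\le re^{-dn}$.
\end{theorem}

The proof is in Subsection \ref{pf:converse}. Together, the two theorems show that (\ref{old2}) holds for all duplicates of a model if and only if the model satisfies {\bf (K)}.

\medskip\noindent{\bf Example.} Let $Z_0,Z_1,\ldots$ be independent with values $0,0',1$ and probabilities $0.3,0.3,0.4$. Let $\bar Z_t$ be the bit obtained by dropping the prime. Put
$$Y_t:=(\bar Z_{t-1},Z_t),\qquad X_t:=\bar Z_{t-1}+\bar Z_t\pmod 2.$$
This six-state HMM is stationary, irreducible and aperiodic. The data determine the bits up to complementing all of them. If $N$ of the bits $\bar Z_1,\ldots,\bar Z_n$ equal 1, the best path with the complemented bits has at least $\frac23(\frac43)^{n-2N}$ times the weight of the best path with the true bits. As $N$ is binomial with mean $0.4n$, all $n$ states are misclassified, except with exponentially small probability.

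Merging $0$ and $0'$ gives the zero pattern of a classical counterexample in filtering \cite{Ka}, \cite[Section 6]{KR}. In the merged model {\bf (K)} still fails, but only two paths fit the data, so $\rho_t\ge1/2$. Hence duplication cannot be omitted from Theorem \ref{converse}. For an individual model without {\bf (K)} we have the criterion of Corollary \ref{crit}, but none that is explicit in the parameters. That the Viterbi algorithm is misled when probability is spread over many paths is known as the multiple path problem \cite{BBV}.

\section{Unsuccessful peeping}\label{sec:peep}
Fix the data and a time $t^*$. Let $v^*(s)$ be a path of maximal weight among those in state $s$ at $t^*$. The accuracy after peeping at $t^*$ is
$${\rm Acc}(t^*):=\sum_{t=1}^n\P\big(Y_t=v^*_t(Y_{t^*})\,|\,X^n=x^n\big),$$
and the {\it loss} is $\sum_t\rho_t-{\rm Acc}(t^*)$. The example of \cite[Section 4]{KL} has three states and unbounded loss. Allahverdyan and Galstyan \cite{AG} estimated the gain from peeping in the binary symmetric HMM by writing the posterior distribution as an Ising chain. We use that representation for part (ii) below.

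\begin{proposition}\label{peep}
Let $\mathbb P$ be aperiodic.
\begin{itemize}
\item[\rm (i)] If its rows are equal, the loss is never positive.
\item[\rm (ii)] Otherwise, the loss in the Gaussian model can be arbitrarily large.
\item[\rm (iii)] If $\mathbb P$ has a zero, then for every $\delta>0$ and all large $n$ the Gaussian model has data with $\rho_n<\delta$, $\sum_t\rho_t>(1-\delta)n$ and ${\rm Acc}(n)<\delta n$.
\end{itemize}
\end{proposition}

Part (iii) answers a further question from \cite{KL}: peeping can be harmful also at a time with very low classification probability.

\begin{proof}
In (i), the hidden states are independent given the data. Both alignments then maximize the marginal probability at every $t\ne t^*$, and $v^*$ is correct at $t^*$.

For the rest, take $y,y'$ from Lemma \ref{pair}. We construct a function $V$ that is maximized by $y$, allows only $y_{t^*}$ and $y'_{t^*}$ at $t^*$, and has a unique maximizer through $y'_{t^*}$. Along the data of Lemma \ref{realize} with $v=y$, both accuracies then converge to their values under $V$. So it suffices to compute under $V$.

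{\it A matrix with a zero.} Apply Lemma \ref{bridge} with $\alpha_1=3/4$ and $\alpha_2=\cdots=\alpha_m=1/2$. Place $I_1$ near time 1 and the other intervals near time $n$, at distances bounded in terms of $m$. Then $\rho_n=4/(2m+5)$ and $v^*(y'_n)=y^{(1)}$. Between $I_1$ and $I_2$ we have $\rho_t=1-3/(2m+5)$. At these times the new alignment is correct only if the true path is $y$ or $y^{(1)}$, which has probability $7/(2m+5)$. Taking first $m$ and then $n$ large proves (iii), and (ii) in this case.

{\it A positive matrix with $\phi<1$.} Use (\ref{two}) with $\alpha=\beta=\sqrt{\phi_k}$. Write $\xi_k=1$ for the state $y_k$ and $\xi_k=-1$ for $y'_k$. Under the resulting distribution $Q$, the variable $\xi_1$ and the products $\xi_k\xi_{k+1}$ are independent, $\xi_1$ is symmetric, and
$$E_Q\,\xi_k\xi_{k+1}=\lambda_k:=\frac{1-\sqrt{\phi_k}}{1+\sqrt{\phi_k}}\in(0,1).$$
Let $\Delta$ be a multiple of a common period of $y$ and $y'$. Put $t_j:=j\Delta$, $t^*:=t_{3m+1}$ and $n:=t_{3m+2}$. Obtain $V$ by multiplying by $\exp\sum_{j\le3m}b_j\xi_{t_j}$, where $(b_j)$ repeats the pattern $b,b,-2b$ with $b>0$. Summation by parts gives
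$$\sum_jb_j\xi_{t_j}=\sum_{k<n}H_k(\xi_k-\xi_{k+1}),\qquad H_k\in\{0,b,2b\}.$$
Choose $b$ so that $\sqrt{\phi_k}\,e^{4b}<1$ for all $k$. Every change of sign then lowers $V$, so $y$ and $y'$ are its only maximizers and $v^*(y'_{t^*})=y'$. With $\tau_j:=\tanh b_j$ for $j\le3m$ and $\tau_{3m+1}:=-1$, the loss is
$$\sum_kE\big[\xi_kI_{\{\xi_{t^*}=-1\}}\big]
=\frac{\sum_kE_Q\big[\xi_k\prod_{j\le3m+1}(1+\tau_j\xi_{t_j})\big]}{2E_Q\prod_{j\le3m}(1+\tau_j\xi_{t_j})}.$$

Expand the products and let $\Delta\to\infty$. Products of an odd number of the $\xi_k$ have mean zero. For $k_1\le\cdots\le k_{2l}$, the mean of $\xi_{k_1}\cdots\xi_{k_{2l}}$ is $\prod_i\prod_{k_{2i-1}\le k<k_{2i}}\lambda_k$. In a term containing two or more of the times $t_j$, one of them is at distance at least $\Delta/2$ from all other times involved. Such a term is $O((\max_k\lambda_k)^{\Delta/2})$, and there are $O(\Delta)$ of them. By periodicity, $\sum_kE_Q\,\xi_k\xi_{t_j}$ tends to the same number $\chi\ge1$ for all $j$. Hence the loss tends to
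$$\frac\chi2\big(m(2\tanh b-\tanh2b)-1\big).$$
This is unbounded in $m$, because $2\tanh b>\tanh2b$.
\end{proof}

\section{Appendix}
\subsection{Proof of Proposition \ref{sharp}}\label{pf:sharp}
Consider the weights of the paths on $[1,t]$ that end in $j$, with the emission factor at $t$ omitted. Let $\delta_t(j)$ be their maximum and $R_t(j)\delta_t(j)$ their sum, with $R_1\equiv1$. We show by induction that
\begin{equation}\label{ratio}
R_t(j)\le z_tR_t(j')\qquad\text{for all }j,j'.
\end{equation}
Put
$$u_i:=\frac{\delta_t(i)g_i(x_t)p_{ij}}{\delta_{t+1}(j)},\qquad u'_i:=\frac{\delta_t(i)g_i(x_t)p_{ij'}}{\delta_{t+1}(j')}.$$
Both vectors have maximum 1, and $R_{t+1}(j)=\sum_iu_iR_t(i)$, $R_{t+1}(j')=\sum_iu'_iR_t(i)$. Choose $i'$ with $u'_{i'}=1$. Then
$$u'_i=\frac{u_i}{u_{i'}}\cdot\frac{p_{ij'}p_{i'j}}{p_{ij}p_{i'j'}}\ge\phi u_i.$$
The number $U:=\sum_{i\ne i'}u_iR_t(i)/R_t(i')$ is at most $(K-1)z_t$, so
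$$\frac{R_{t+1}(j)}{R_{t+1}(j')}\le\frac{1+U}{1+\phi U}\le z_{t+1}.$$
This proves (\ref{ratio}).

Let $R'_t(j)$ be the ratio of the sum to the maximum of $W_{[t+1,n]}$ over the continuations from state $j$ at time $t$. The transpose of $\mathbb P$ has the same cross-ratio, so the same induction, run backwards from $R'_n\equiv1$, gives $R'_t(j)\le z_{n+1-t}R'_t(j')$. The total weight of the paths through $j$ at $t$ is $R_t(j)R'_t(j)$ times their maximal weight, and the latter is largest for $j=v_t$. Therefore $\P(Y_t=j|X^n=x^n)\le z_tz_{n+1-t}\rho_t$. Summing over $j\ne v_t$ gives (\ref{new1}).

For sharpness, let $T(i,1)=\phi$ for $i\ge2$, and let all other entries of $T$ be 1. Normalizing the rows gives a matrix $\mathbb P$ with cross-ratio $\phi$. With $a_i:=I_{\{i\ne1\}}$ we have $T(i,j)=\phi^{a_i-a_ia_j}$, so both $T$ and $T^\top$ lie in $\T$. In Lemma \ref{realize} take $T_k=T$ for $k<t$, $T_k=T^\top$ for $k\ge t$, and $v\equiv1$. The row vector $(1,z_k,\ldots,z_k)T$ is proportional to $(1,z_{k+1},\ldots,z_{k+1})$. Hence every $j\ge2$ has at time $t$ exactly $z_tz_{n+1-t}$ times the probability of state 1. Finally, every positive $2\times2$ matrix with cross-ratio $\phi$ has the form $DTD'$, after exchanging the names of the states at even times if necessary.\qed

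\subsection{Proof of Proposition \ref{zero}}\label{pf:zero}
\begin{proof}[Proof of Lemma \ref{pair}]
Let first $\phi=0$. If the diagonal is positive, choose $p_{ij}=0$ and take the constant paths $i$ and $j$. Otherwise let $p_{ss}=0$, let $y$ run around a shortest cycle through $s$, and put $y'_k:=y_{k+1}$. The numerator of $\phi_k$ is $p_{y_ky_{k+2}}p_{y_{k+1}y_{k+1}}$. If $y_{k+1}=s$, its second factor vanishes. If not, the first vanishes, since the cycle cannot be shortened.

Let $0<\phi<1$ and $\psi_{ij}:=p_{ij}p_{ji}/(p_{ii}p_{jj})$. If some $\psi_{ij}\le\phi^{1/5}$, take the constant paths $i$ and $j$. If some $\psi_{ij}\ge\phi^{-1/5}$, take the two paths alternating between $i$ and $j$. Otherwise let $i,i',j,j'$ attain the minimum defining $\phi$, and let $y$ and $y'$ repeat $(i,j,i',j')$ and $(i',j',i,j)$. Then $\phi_k$ alternates between $\phi$ and
$$\frac{p_{ji}p_{j'i'}}{p_{ji'}p_{j'i}}=\phi\,\frac{\psi_{ij}\psi_{i'j'}}{\psi_{ij'}\psi_{i'j}}\le\phi^{1/5}.$$
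\end{proof}

\begin{proof}[Proof of Lemma \ref{bridge}]
A {\it bridge} is an admissible path, defined on an interval of times, that starts on one of $y,y'$ and ends on the other. Bridges exist by aperiodicity. Take a shortest one, $\zeta$. Name the paths and index time so that it is defined on $I=[0,l+1]$, with $\zeta_0=y_0$ and $\zeta_{l+1}=y'_{l+1}$. At time $k\in I$ keep only the states $y_k,\zeta_k,y'_k$.

If $l=0$, the transition $y'_0\to y_1$ is forbidden because $\phi_0=0$. Let $l\ge1$. By minimality, the interior of $\zeta$ avoids $y$ and $y'$, and apart from the transitions of the three paths only
$$y'_k\to\zeta_{k+1}\quad(k<l),\qquad\qquad\zeta_k\to y_{k+1}\quad(k>0)$$
can be allowed. For $k<l$, multiply the row $y'_k$ by $\delta$ and the column $y'_{k+1}$ by $1/\delta$. For $k>0$, multiply the column $y_{k+1}$ by $\delta$ and the row $y_k$ by $1/\delta$. As $\delta\to0$, the displayed transitions disappear and the others are unchanged.

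In both cases each matrix is left with three positive entries. They form a forest in the bipartite graph of rows and columns, so rescaling gives them any positive values. Thus on $I$ we can give weight 1 to $y$ and $y'$, any positive weight to $\zeta$, and zero to all other paths. Do this on each $I_i$, use the identity in (\ref{two}) at the other steps, and delete the state $y'_1$ at time 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{zero}]
The lower bound follows from Proposition \ref{sharp}, and the upper bound is trivial for $\phi=1$. In the other cases we apply Lemma \ref{realize} with $v=y$.

Let $0<\phi<1$. Use (\ref{two}) with $(\alpha,\beta)=(1,\phi_k)$ for $k<t$ and $(\phi_k,1)$ for $k\ge t$. All entries are at most 1, so $y$ is a maximizer. Up to time $t$, the ratio of the forward sums at $y'_k$ and $y_k$ starts from 1 and evolves by
$$U\mapsto\frac{1+U}{1+\phi_kU}\ge\frac{1+U}{1+\phi^{1/5}U}.$$
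The same holds for the backward sums from $n$ down to $t$. The last map is increasing and its iterates converge to $\phi^{-1/10}$. Letting $t$ and $n-t$ grow gives $\rho_*\le1/(1+\phi^{-1/5})$.

If $\phi=0$ and $\mathbb P$ is aperiodic, Lemma \ref{bridge} with all $\alpha_i=1$ gives $\rho_n=1/(m+1)$, and $m$ is arbitrary.

Finally, let $\mathbb P$ be periodic. Some state $s$ has two successors, so for some $l$ there are at least two admissible paths of $l$ steps from $s$ to $s$. Let $\kappa>1$ be the ratio of the total probability of these paths to the largest one. For $n=ml+1$, keep the paths that are in $s$ at the times $1,l+1,\ldots,n$, together with one admissible path $y$ starting in another cyclic class. At every time $y$ is in a different cyclic class from the others, so it can be selected and weighted independently of them. Give it the maximum of their weights. Then $\rho_t=1/(1+\kappa^m)\to0$.
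\end{proof}

\subsection{Proof of Lemma \ref{lanes}}\label{pf:lanes}
The {\it rank} of a Boolean matrix is the least number of product sets whose union is its support. The rank of a product is at most that of each factor.

Let $E$ be idempotent. Among the indices with $E(i,i)=1$, call $i$ and $j$ equivalent if $E(i,j)=E(j,i)=1$, and choose a representative of each class. If $E(i,j)=1$, there are arbitrarily long walks from $i$ to $j$ in the graph of $E$. Such a walk repeats an index, so $E(i,s)=E(s,j)=1$ for some representative $s$. Thus the support of $E$ is the union over the representatives of the sets $\{i:E(i,s)=1\}\times\{j:E(s,j)=1\}$. No product set inside the support contains two of the points $(s,s)$. Hence the rank of $E$ equals the number of classes. In particular, an idempotent matrix of full rank is $\ge I$.

Let $c$ be the least rank of a nonzero $A_w$. This gives (a). Take a word of rank $c$, extend it by irreducibility so that it carries a closed path, and pass to a power with an idempotent matrix. Call the result $w$. The matrix $A_w$ is nonzero and so has rank $c$. Let $s_1,\ldots,s_c$ be its representatives, and let $B$ and $B'$ consist of the corresponding columns and rows of $A_w$. Then
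$$A_w=BB',\qquad N_\omega=B'A_\omega B,\qquad A_{w\omega w}=BN_\omega B',\qquad N_\omega N_{\omega'}=N_{\omega w\omega'}.$$
If $N_\omega\ne0$, then $A_{w\omega w}\ne0$, so $N_\omega$ has rank $c$. It therefore has no zero row, no zero column and no two equal rows. It follows that the nonzero $N_\omega$ form a finite semigroup ${\cal S}$. Each of its elements has an idempotent power, which is $\ge I$.

Let $F$ be the product, in any order, of all elements of ${\cal S}$ that are $\ge I$. It dominates each of them, in particular $F^2$. Let row $a$ of $F$ have the fewest ones. If $F(a,a')=1$, then row $a'$ is contained in row $a$, hence equal to it, and so $a'=a$. Thus the only one in row $a$ is on the diagonal.

Suppose that $N\in{\cal S}$ has $N(b,b_1)=N(b,b_2)=1$ with $b_1\ne b_2$. By irreducibility some $N'\in{\cal S}$ has $N'(a,b)=1$. Put $H:=N'N$ and choose $k\ge2$ with $H^k\ge I$. Then $H^k\le F$. Hence the rows $b_1$ and $b_2$ of $H^{k-1}$ both have their only one in column $a$, and so they are equal. This contradiction shows that every row of $N$ has exactly one nonzero entry. Since no column vanishes, (b) follows.

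For (c), let the paths meet at time $\tau$. If $l\le\tau\le l+L$, switch from one to the other at $\tau$. Otherwise choose $a,b$ with
$$A_w(y_l,s_a)=A_w(s_a,y_{l+L})=1,\qquad A_w(y'_l,s_b)=A_w(s_b,y'_{l+L})=1.$$
It suffices to show that $a=b$. If $\tau>l+L$, follow the two paths from time $l+L$ to $\tau$ and continue by a common path to $s_1$. This gives a word $\omega$ with $N_\omega(a,1)=N_\omega(b,1)=1$. If $\tau<l$, go from $s_1$ to $y_\tau$ and follow the two paths to time $l$. This gives $N_\omega(1,a)=N_\omega(1,b)=1$. In both cases $a=b$ by (b).\qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}
For $C\subset S$, let
$$\X_C(\e,\eta):=\{x:\ g_s(x)\ge\e\text{ for }s\in C,\quad g_s(x)\le\eta\text{ for }s\notin C\}.$$
We work with a word $w=C_1\ldots C_L$ with $A_w\ne0$, and numbers $\e\in(0,1)$ and $\eta\ge0$ such that
\begin{equation}\label{H}
P_s\big(\X_{C_k}(\e,\eta)\big)\ge\e\qquad\text{for all }k\le L,\ s\in C_k.
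\end{equation}
Let $p_*$ be the least positive entry of $\mathbb P$, and put
$$q:=p_*^{K+L}\e^L,\quad\gamma:=\frac q{2(K+L)},\quad\Lambda:=1+2\ln K,\quad\eta_0:=e^{-4\Lambda/\gamma},\quad\theta:=(\e p_*)^L.$$
We treat two cases together:
\begin{itemize}
\item[(A)] $w$ is the word of Lemma \ref{lanes} for the cover $\C$, and $\eta=0$;
\item[(B)] $w$ is a rectangular word in any cover, and $\eta=\eta_0$.
\end{itemize}
We prove (\ref{new2}) in case (A), and (\ref{new2}) with 1 in place of $\Pi_n$ in case (B). All constants will depend only on $\mathbb P$, $w$ and $\e$. If the letters of $w$ are types, (\ref{H}) holds for small $\e$ and every $\eta\ge0$. So this will prove (i) and (ii).

\paragraph{Regular intervals.}
A {\it block} is an interval $[l+1,l+L]\subset[2,n]$ such that $Y_{l+k}\in C_k$ and $X_{l+k}\in\X_{C_k}(\e,\eta)$ for $k=1,\ldots,L$. Let $\nu(J)$ be the largest number of disjoint blocks inside $J$. An interval $J$ is {\it regular} if
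$$\nu(J)\ge\gamma|J|\qquad\text{and}\qquad W_J(Y)\ge e^{-\Lambda|J|}.$$
From any state, the start of a fixed path over $w$ can be reached in at most $K-1$ steps. So by (\ref{H}), any $K+L$ consecutive times contain a block with conditional probability at least $q$, given the past. Hence $\nu(J)$ stochastically dominates a binomial variable with parameters $\lfloor|J|/(K+L)\rfloor$ and $q$.

Next, $\int g_s^{-1}dP_s\le\int\max_jf_j\,d\mu\le K$. Summing over the possible states at time $k$, we see that the conditional mean of $1/h_k(Y)$ given the past is at most $K^2$, also for $k=1$. Thus $E[1/W_J(Y)]\le K^{2|J|}$. The inequalities of Hoeffding and Markov now give, for every fixed interval $J$,
\begin{equation}\label{reg}
\P(J\text{ is not regular})\le r_1e^{-d_1|J|}.
\end{equation}

\paragraph{The exchange.}
Fix the data; we may assume that $\{s:f_s(x_k)>0\}\in\C$ for all $k$. Let $y$ be a possible value of $Y^n$, that is, a path of positive weight. A block $[l+1,l+L]$ is {\it shared} if also $v_{l+k}\in C_k$ for $k=1,\ldots,L$. Let $J_t$ be the interval strictly between the last shared block ending before $t$ and the first shared block starting after $t$. If one of these blocks does not exist, $J_t$ extends to 1 or to $n$, respectively. Every shared block inside $J_t$ contains $t$. In case (A) the observations in a block force every path of positive weight into the sets $C_k$. So in that case all blocks are shared, and $J_t$ depends on the data only.

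Let ${\cal E}$ consist of the paths of positive weight that meet $v$ in case (A), and of all paths of positive weight in case (B). Let $y\in{\cal E}$. In a shared block there are paths over $w$ from $y_l$ to $v_{l+L}$ and from $v_l$ to $y_{l+L}$, by Lemma \ref{lanes}(c) or by rectangularity. On a block, every path over $w$ has weight between $\theta$ and 1.

Exchange $y$ and $v$ on $J=J_t$, using such connecting paths in the adjacent shared blocks. We obtain a path $\hat y$ that equals $v$ on $J$ and a path $\hat v$ that equals $y$ on $J$, with
$$W(\hat y)\ge\theta^2W(y)\frac{W_J(v)}{W_J(y)},\qquad W(\hat v)\ge\theta^2W(v)\frac{W_J(y)}{W_J(v)}.$$
Since $W(\hat v)\le W(v)$,
\begin{equation}\label{opt}
W_{J_t}(v)\ge\theta^2W_{J_t}(y),\qquad W(\hat y)\ge\theta^4W(y).
\end{equation}
We have $\hat y_t=v_t$. If $|J_t|\le m$, then $\hat y$ agrees with $y$ at all times at distance at least $m+L$ from $t$. On such paths the map $y\mapsto\hat y$ is therefore at most $K^{2(m+L)}$-to-one. Summing the second inequality in (\ref{opt}) gives
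\begin{equation}\label{key}
\P\big(Y^n\in{\cal E},\ |J_t|\le m\,\big|\,X^n\big)\le\Gamma_m\rho_t,\qquad\Gamma_m:=\theta^{-4}K^{2(m+L)}.
\end{equation}
The left side is $\Pi_nI_{\{|J_t|\le m\}}$ in case (A), and $\P(|J_t|\le m\,|\,X^n)$ in case (B).

\paragraph{The tail.}
Suppose that $J_t$ is regular. In case (A), $\gamma|J_t|\le\nu(J_t)\le1$. In case (B), the weight of $v$ has a factor at most $\eta_0$ in every unshared block, so by (\ref{opt}),
$$\theta^2e^{-\Lambda|J_t|}\le W_{J_t}(v)\le\eta_0^{\gamma|J_t|-1}=\eta_0^{-1}e^{-4\Lambda|J_t|}.$$
In both cases $|J_t|$ is bounded by a constant. At most $k$ intervals of length $k$ contain $t$, so (\ref{reg}) and a union bound give
$$\P(|J_t|>m)\le r_2e^{-d_2m}.$$
For large $u$, let $m$ be the largest integer with $\Gamma_m\le e^{u/2}$. It grows linearly in $u$. By (\ref{key}), in case (A),
$$\P(\rho_t<e^{-u}\Pi_n)\le\P(|J_t|>m),$$
and in case (B),
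$$\P(\rho_t<e^{-u})\le\P(|J_t|>m)+E\big[\Gamma_m\rho_tI_{\{\rho_t<e^{-u}\}}\big]\le\P(|J_t|>m)+e^{-u/2}.$$
Enlarging $r$ to cover small $u$, we obtain the first inequality in both cases.

\paragraph{The accuracy.}
Let $G$ be the event that $[1,n]$ is regular. On $G$ there are at least $\gamma n$ disjoint blocks, and $W(v)\ge W(Y)\ge e^{-\Lambda n}$. By the choice of $\eta_0$, at most $\gamma n/4$ of these blocks are unshared. Group the shared ones into consecutive disjoint triples; there are at least $\gamma n/4-1$ triples. At most $\gamma n/8$ of them span more than $m:=\lceil8/\gamma\rceil$ times. If $t$ lies in the middle block of any other triple, then $|J_t|\le m$. So on $G$ at least $\gamma n/8-1$ times $t$ satisfy $|J_t|\le m$.

Now sum (\ref{key}) over $t$. In case (A) we get $\Gamma_m\sum_t\rho_t\ge(\gamma n/8-1)\Pi_n$ on $G$. In case (B) we get $\Gamma_m\sum_t\rho_t\ge(\gamma n/8-1)\P(G|X^n)$, and $\P(G|X^n)\ge1/2$ outside an event of probability at most $2\P(G^c)$. By (\ref{reg}), the second inequality follows in both cases.

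\paragraph{Uniformity in the emission distributions.}
For (iii), fix a rectangular word in each of the finitely many covers. Let $\eta_*(\e)$ be the least of the corresponding numbers $\eta_0$. Define
$$\e_0:=\frac1{4K},\qquad\e_{k+1}:=\min\big\{\e_k/2,\ \eta_*(2^{-K}\e_k)\big\}.$$
These numbers depend on $\mathbb P$ only.

Given the emission distributions, let $U_k$ be the set of $x$ with $\e_{k+1}<g_j(x)<\e_k$ for some $j$. Each $x$ lies in at most $K$ of these sets, so $\sum_k\sum_sP_s(U_k)\le K^2$. Hence for some $k<4K^2$ we have $P_s(U_k)\le1/4$ for all $s$. Also $P_s(g_s<\e_k)\le K\e_k\le1/4$. Thus the $2^{K-1}$ sets $\X_C(\e_k,\e_{k+1})$ with $C\ni s$ together have $P_s$-probability at least $1/2$. One of them, say with $C=C(s)$, has probability at least $2^{-K}$. On that set $f_j\ge\e_kf_s$ for $j\in C(s)$, so its $P_j$-probability is at least $2^{-K}\e_k$.

Consequently (\ref{H}) holds for the chosen word of the cover $\{C(s):s\in S\}$, with $\e=2^{-K}\e_k$ and $\eta=\eta_0$. Case (B) applies. The pair $(w,\e)$ ranges over a finite set determined by $\mathbb P$, so the constants can be chosen to depend on $\mathbb P$ only.

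Finally, suppose that any two states have a common successor. If Lemma \ref{lanes} gave $c\ge2$ for some cover, a path from a common successor of $s_1$ and $s_2$ to $s_1$ would give a word $\omega$ with $N_\omega(1,1)=N_\omega(2,1)=1$. This is impossible, so every cover has a rectangular word.\qed

\subsection{Proof of Theorem \ref{converse}}\label{pf:converse}
Apply Lemma \ref{lanes} to $\C$. Then $c\ge2$. Write $w=C_1\ldots C_L$, and for each $a$ let $y^a_0,\ldots,y^a_L$ be a path over $w$ from $s_a$ to $s_a$. For the empty word $\omega$, the matrix $N_\omega$ is the identity, so no two of these paths meet.

\paragraph{The model.}
Start with the states $S\times[1,L]$ and the alphabet $\C\times[1,L]$. From $(s,k)$ we allow a move to any $(s',k')$ with $p_{ss'}>0$, and the emission of any $(C,k')$ with $s\in C$. The states $(y^1_k,k)$ form the {\it track}, ordered cyclically by $k$. The states $(y^a_k,k)$ with $a\ge2$ are {\it decoys}. Let $M:=8KL$ and let $\e>0$ be small. Moves and emissions are uniform among those allowed, with two exceptions.
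\begin{itemize}
\item A track state $(y^1_k,k)$ moves to the next track state with probability $1-\e$, and uniformly otherwise. It emits $(C_k,k)$ with probability $1-\e$, and uniformly otherwise.
\item A decoy $(y^a_k,k)$ emits $(C_k,k)$ with probability $1-1/M$, and uniformly otherwise.
\end{itemize}
Finally, replace every state other than the decoys by $M$ identical copies, entered with equal probabilities, and start from the stationary distribution. The result is a duplicate of the given model.

\paragraph{Typical data.}
A {\it lap} is an interval of $L$ times during which the true chain runs through the track from $k=1$ to $k=L$ and emits $(C_1,1),\ldots,(C_L,L)$. Distinct laps are disjoint. A lap is {\it inner} if it is immediately preceded and followed by laps within $[1,n]$. Let $n'$ be the number of times in inner laps.

The chain leaves the track with probability at most $\e$ per step. From outside, it reaches the track within $K$ steps with probability at least $(KL)^{-K}$. So the track has stationary probability $1-O(\e)$. With probability $1-O(\e)$, the chain follows the track and emits the designated letters throughout $[t-2L,t+2L]$, and then $t$ lies in an inner lap. The windows of $4L+1$ consecutive pairs $(Y_k,X_k)$ form a finite irreducible Markov chain, whose ergodic averages deviate from their means by a fixed amount with exponentially small probability. Hence, for small fixed $\e$,
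\begin{equation}\label{typ}
n'\ge(1-\sqrt\e)n
\end{equation}
outside an event of probability exponentially small in $n$.

Project the true path to $S$ and the observations to $\C$. By irreducibility we can extend this path and this word in both directions, so that the word begins and ends with $w$ and the path begins and ends in $s_1$. Cut the extended word at the boundaries of the inner laps. Any concatenation $\omega$ of consecutive pieces begins and ends with $w$, so $A_\omega=A_{w\omega w}$. Over it, the true path goes from $s_1$ to $s_1$. By Lemma \ref{lanes}(b),
\begin{equation}\label{perm}
\big(A_\omega(s_a,s_b)\big)_{a,b\le c}\ \text{ is a permutation matrix that fixes }1.
\end{equation}

\paragraph{Paths that meet the true path.}
Let a path of positive likelihood meet $Y$ at time $\tau$. Suppose that it is in a decoy $(y^a_k,k)$ at the $k$-th time $t$ of an inner lap. If $\tau\le t$, follow the extended true path up to $\tau$, the given path up to $t$, and $y^a$ to the end of the lap. This leads from $s_1$ to $s_a$, against (\ref{perm}). If $\tau>t$, follow $y^a$ from the start of the lap to $t$, the given path up to $\tau$, and the extended true path to its end. This leads from $s_a$ to $s_1$, again a contradiction.

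So at every time in an inner lap, the path either enters one of $M$ copies, or is in a decoy that emits a letter other than its designated one. Each possibility contributes a factor at most $1/M$. The joint likelihood of the path and the data is therefore at most $M^{-n'}$.

\paragraph{A better path.}
By (\ref{perm}), there is a path over the extended word that starts in $s_2$ and is in $\{s_2,\ldots,s_c\}$ at every cut. We may take it to follow one of $y^2,\ldots,y^c$ in each inner lap. Restrict it to $[1,n]$ and lift it to the new model. Use the corresponding decoys in the inner laps and at the times just before them, and arbitrary lifts elsewhere.

Each time in an inner lap then contributes a factor at least $1/(2KL)=4/M$. Every other time after the first contributes at least $\kappa\e^2$, where $\kappa\in(0,1)$ does not depend on $\e$. The first contributes at least some $\kappa_0>0$ that does not depend on $n$. Under (\ref{typ}), the likelihood of this path is thus at least
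$$M^{-n'}\,\kappa_0\Big(4^{1-\sqrt\e}(\kappa\e^2)^{\sqrt\e}\Big)^n.$$
The bracket tends to 4 as $\e\to0$. Fix $\e$ so small that it exceeds 1. For large $n$, on the event (\ref{typ}), no path that meets $Y$ can then be a Viterbi alignment.\qed

\end{document}
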